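# Optimal High-Probability Bounds for Sparsity-Sensitive Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Huang, Wang and Yi showed that estimating the mean of $n$ vectors in $\mathbb R^d$ with Hoyer sparseness $s$ costs $\Theta(nds\log\frac1s)$ bits, when the squared error is bounded in expectation. We determine the cost when an error bound of the same order must hold with probability $1-\delta$. Our bounds are tight up to a constant factor for all $4/d\le s\le1/2$ and $0\le\delta\le e^{-5}$. They concern the expected cost in the broadcast model with public coins, once the norms of the input are known. For $s\le1/n$ the cost is

$$\Theta\Big(nds\log\tfrac1s+\min\Big\{n\sqrt{ds\log\tfrac1\delta},\ n^2ds\Big\}\Big).$$

We also determine the cost of simultaneous protocols, which can be larger by an unbounded factor. Thus interaction, which does not improve the order of the cost for mean square error, is necessary for optimal tail bounds. Two rounds suffice.

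## 1 Introduction

In *distributed mean estimation* (DME), $n$ clients hold vectors $X_1,\dots,X_n\in\mathbb R^d$, and a server must approximate $X=\frac1n\sum_iX_i$ from few transmitted bits. Huang, Huang, Wang and Yi [7] found the optimal cost of this task in terms of the sparseness of the input. Their protocol applies randomized rounding to every entry and encodes the result. Their lower bound shows that more rounds of communication gain only a constant factor.

These results concern the mean square error (MSE). An application that calls DME many times, or cannot tolerate one bad answer, needs the error to be small with high probability. For dense inputs this is cheap: deterministic rounding never fails, and it costs only a factor $O(\log n)$ more. For sparse inputs, deterministic rounding can cost nearly $n$ times more.

In this paper we determine how far the guarantee of [7] can be strengthened at the same cost, and what every further increase in confidence costs.

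### 1.1 Problem definition and notation

Following [7], let $F_1=\sum_i\|X_i\|_1$, $F_2=\sum_i\|X_i\|_2^2$ and $s=F_1^2/(ndF_2)$. We assume that $F_1$ is known to everyone. In [7] it is computed in an initialization round, with two floating point numbers per client. We do not count this round.

A protocol with output $\hat X$ is *$(C,\delta)$-accurate* if, on every input,

$$\Pr\Big[\|\hat X-X\|_2^2>\frac{F_1^2}{100\,Cn^2}\Big]\le\delta .$$

For $C=nds$ the threshold is $F_2/(100n^2)$, which is the benchmark of [7, 12] up to a constant.

Protocols may use public and private coins. The *cost* is the maximum over inputs of the expected total number of bits. We consider two models.

- In the *broadcast model*, everyone sees every bit. The transcript and the public coins determine who speaks next, when to stop, and the output.
- In a *simultaneous* protocol, each client sends one prefix-free message without seeing the others.

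Let $B_{\rm int}$ and $B_{\rm sim}$ be the optimal costs of $(C,\delta)$-accurate protocols in these models. We write $\log$ for $\log_2$, and all hidden constants are absolute. Throughout,

$$t=\ln\frac1\delta,\qquad M=\sqrt{nCt},\qquad M_*=\min\{M,\ nC,\ n\sqrt{Cd}\},\qquad \ell(x)=\log\Big(2+\frac{nd}x\Big).$$

For $\delta=0$ we put $t=M=\infty$. The function $x\ell(x)$ is increasing and concave.

### 1.2 Previous results

Suresh et al. [12] obtain MSE $O(F_2/n^2)$ with $O(nd)$ bits. The protocol of [7] obtains MSE $F_1^2/(Cn^2)$ with $O(C\ell(C))$ bits, apart from lower order terms. The matching lower bound in [7] estimates posterior variances, and gives no growth as $\delta\to0$.

The closest work with an explicit failure probability is that of Fan, Ye and Yeung [3] and of Ye and Fan [15]. They study simultaneous protocols for sparse discrete vectors under $\ell_1$ error. For binary vectors, [15] finds the leading term of the cost as $d\to\infty$ with the other parameters fixed. These results do not cover Euclidean error or interaction.

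For distributed counting and heavy hitters with error $\varepsilon$, randomization is known to lower the cost from about $n/\varepsilon$ to about $\sqrt n/\varepsilon$ [8, 16]. The corresponding randomized lower bounds are for constant $\delta$ [8, 14]. Acharya et al. [1] show that interaction helps in estimating a sparse *population* mean from i.i.d. samples. Here the inputs are arbitrary, and by [7] interaction does not help for MSE.

### 1.3 Our contributions

**Theorem 1.1.** *Let $n\ge2$, $4n\le C\le nd/2$ and $0\le\delta\le e^{-5}$.*

*(a) If $M_*\le nd$, then $M_*=\min\{M,nC\}$ and*

$$B_{\rm int}=\Theta\big(C\ell(C)+\min\{M,\ nC\}\big),$$

$$B_{\rm sim}=\Theta\big(C\ell(C)+\min\{M\sqrt\Gamma,\ nC\,\ell(nC)\}\big),\qquad \Gamma=\min\{1+t/n,\ \ell(M)\}.$$

*(b) If $M_*>nd$, then both costs are $\Theta\big(nd\log(1+\frac{M_*}{nd})\big)$.*

*Two rounds attain the bound on $B_{\rm int}$. The lower bounds hold even if the input is promised to have sparseness exactly $C/(nd)$.*

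Two consequences follow, both with $C=nds$ and $4/d\le s\le1/2$. The first says how much confidence is free.

**Corollary 1.2.** *Consider a sequence of parameters as in Theorem 1.1, with $ds\ge n$ and $\log\frac1s=o(n)$. The cost $O(nds\log\frac1s)$ is achievable*

- *by simultaneous protocols if and only if $\ln\frac1\delta=O(ds\log\frac1s)$;*
- *by interactive protocols if and only if $\ln\frac1\delta=O(ds\log^2\frac1s)$.*

For comparison, on sparse inputs the protocol of [7] with parameter $\Theta(nds)$ can fail with probability $e^{-O(ds)}$. See the remark at the end of Section 3.

The second consequence says what certainty costs.

**Corollary 1.3.** *Let $n\ge2$ and $4/d\le s\le1/n$. The optimal cost of deterministic protocols is $\Theta(nds\log\frac1s+n^2ds)$ in the broadcast model, and $\Theta(n^2ds\log(2+\frac1{ns}))$ in the simultaneous model.*

Our results are about communication only. The new encoders search long lists, and we make no claim about running time.

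## 2 High-Confidence DME Protocol

**Overview of our techniques.** Rounding with step $F_1/M$ is fine enough for the required tail bound. However, naming the nonzero entries costs $\ell(M)$ bits each. We avoid most of this cost by transmitting the rounded vectors with added noise. The noise is acceptable on a few heavy coordinates, but not on all $d$. We therefore flag the heavy coordinates, and estimate the others with the protocol of [7].

The flags use sampling at geometrically spaced rates, a standard device in streaming algorithms [9]. The noisy code extends an idea of Håstad and Wigderson [6], in which a set is described by a random superset. It is a case of channel simulation by rejection sampling [5].

**Normalization.** We divide the input by $F_1$ and treat its positive and negative parts separately. So assume $x_{ij}\ge0$ and $\sum_{i,j}x_{ij}\le1$. The goal is to estimate $\mu_j=\sum_ix_{ij}$.

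It suffices to get $\|\hat\mu-\mu\|_2^2=O(1/C)$ with failure probability $e^{-t}$. We can then replace $t$ by $2t$ and $C$ by a large constant multiple, which changes each cost bound below by a constant factor. Section 2.1 assumes only $C\ge n$ and $1\le t<\infty$.

**Rounding.** To *round at resolution $N$*, client $i$ replaces $Nx_{ij}$ by an adjacent integer $V_{ij}$ with mean $Nx_{ij}$, independently for all entries. Then $\mathsf E\sum_{i,j}V_{ij}\le N$. The column sum $K_j=\sum_iV_{ij}$ is a sum of independent Bernoulli variables, some of them constant, with mean $N\mu_j$. At most $n$ of them are random, so

$$|K_j-N\mu_j|\le n,\qquad \Pr[|K_j-N\mu_j|\ge y]\le2e^{-2y^2/n}.\tag1$$

**Exact coding.** The first bound of the next lemma is from [7].

**Lemma 2.1.** *Nonnegative integer vectors with $\mathsf E\sum_i\|V_i\|_1\le N$ can be sent exactly and simultaneously at cost $O(n+N\ell(N))$. They can also be sent at cost $O(nd\log(2+\frac N{nd}))$.*

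*Proof.* Send $w=\|V_i\|_1$ in unary. Then send the index of $V_i$ among the $\binom{d+w-1}{w}\le(e(1+d/w))^w$ vectors of that weight. For the second bound, send each $V_{ij}+1$ with the Elias gamma code, which uses at most $1+2\log I$ bits for an integer $I\ge1$. In both cases, apply Jensen's inequality. ∎

**Noisy coding.** Write $g\sim\mathrm{Geo}(q)$ if $\Pr[g\ge k]=q^k$ for $k=0,1,\dots$.

**Lemma 2.2.** *Fix numbers $q_\alpha\in(0,1)$ indexed by a finite set. Using public coins, a client with a nonnegative integer vector $V$ can transmit $V+g$, where the $g_\alpha\sim\mathrm{Geo}(q_\alpha)$ are independent of each other and of $V$. The expected length is at most $1+2\sum_\alpha V_\alpha\log(1/q_\alpha)$.*

*Proof.* The public coins give an infinite list of independent vectors with independent $\mathrm{Geo}(q_\alpha)$ entries. The client sends the gamma code of the index $I$ of the first vector $Y$ with $Y\ge V$ entrywise. We have $\mathsf EI=\prod_\alpha q_\alpha^{-V_\alpha}$, so Jensen's inequality gives the length. Geometric variables are memoryless, so $Y-V$ has the stated law for every $V$. ∎

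Different clients and steps use independent lists. The noise in a column sum is then a sum $G$ of $n$ independent $\mathrm{Geo}(q)$ variables. For an integer $D\ge1$, a union bound over vectors of weight $D$ gives $\Pr[G\ge D]\le\binom{n+D-1}{D}q^D$. Hence, for $0<\eta\le1$,

$$q=q(D,\eta):=\frac{\eta^{1/D}}{e(1+n/D)}\quad\Longrightarrow\quad\Pr[G\ge D]\le\eta.\tag2$$

For $q\le1/2$ we have $\mathsf EG\le n$. Bernstein's inequality for subexponential variables [13, Theorem 2.8.1] also gives an absolute constant $c_0>0$ with

$$\Pr[|G-\mathsf EG|\ge y]\le2\exp(-c_0\min\{y^2/n,\ y\}).\tag3$$

### 2.1 The Protocol

Put $\lambda=Ct$ and $v_0=1/\min\{t,C\}$. Then $M=\sqrt{n\lambda}$, $\lambda v_0=\max\{t,C\}$ and $\lambda v_0^2\ge1$. Let $T$ be a constant multiple of $t$, to be fixed below. Steps 1–3 run in parallel with independent coins.

**1. (Coarse estimate)** If $t\ge C$, set $W_j=0$. Otherwise, round at resolution $C$, send the result exactly, and set $W_j=\min\{K_j/C,\ 4v_0\}$. The cost is $O(C\ell(C))$.

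**2. (Flags)** Use the scales $v=v_0,2v_0,4v_0,\dots$, ending at the first one with $\lambda v^2\ge n$. Put
$$D_v=\lceil\lambda v^2\rceil,\qquad N_v=D_v/v\le2\lambda v,\qquad\eta_v=\min\{1,1/(vd)\}.$$
At each scale, round at resolution $N_v$ and use the noise parameter $q(D_v,\eta_v)$. Each client sends all scales in one application of Lemma 2.2. Coordinate $j$ is *flagged* if its received column sum is at least $2D_v$ at some scale.

**3. (Fine estimate)** Round at resolution $N=M\sqrt h$. The server estimates $K_j$ by $\hat K_j$ and sets $Z_j=\hat K_j/N$. There are three variants. In each, $Y_j$ denotes the noisy column sum received.

- **A (simultaneous).** Take $h=\lceil T/n\rceil$. Send $V_i$ with noise $\mathrm{Geo}(1/2)$, and set $\hat K_j=Y_j-n$.
- **B (simultaneous).** Take $h=\lceil\ell(M)\rceil$. Write $V_{ij}=hV'_{ij}+V''_{ij}$ with $0\le V''_{ij}<h$. Send $V'_i$ exactly and $V''_i$ with noise $\mathrm{Geo}(1/2)$. Let $\hat K_j$ be $h\sum_iV'_{ij}$ plus the point of $[0,nh]$ nearest to $Y_j-n$.
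- **C (two rounds).** Take $h=1$ and $\eta=\min\{1,N/(nd)\}$. Send $V_i$ with noise parameter $q(n,\eta)$, and let $L=\{j:Y_j\ge2n\}$. In the second round, send $V_{ij}$ in unary for all $j\in L$. Set $\hat K_j=K_j$ on $L$, and $\hat K_j=Y_j-\mathsf EG$ elsewhere.

**4. (Decoding)** Output $\hat\mu_j=Z_j$ if $j$ is flagged, and $\hat\mu_j=W_j$ otherwise.

We analyze the steps in order. The first lemma is proved in the supplementary material.

**Lemma 2.3.** *If $\mu_j\le4v_0$ and $0<c\le1/24$, then $\mathsf E\exp(c\lambda(W_j-\mu_j)^2)\le\exp(O(t\mu_j))$.*

**Lemma 2.4.** *Step 2 costs $O(C\ell(C)+M+t)$. Coordinate $j$ is flagged with probability at most $2t(\mu_j+1/d)$. If $\mu_j\ge4v_0$, it stays unflagged with probability at most $e^{-\lambda\mu_j^2/64}$.*

*Proof.* A flag at scale $v$ requires $K_j\ge D_v$ or $G\ge D_v$. By Markov's inequality and (2), this has probability at most $(\mu_j+1/d)/v$. Now use $\sum_v1/v\le2/v_0\le2t$.

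Suppose $\mu_j\ge4v_0$, and let $v$ be the largest scale with $4v\le\mu_j$. At this scale $\mathsf EK_j\ge4D_v$. If $v$ is the last scale, then $D_v\ge n$, and (1) forces a flag. Otherwise $v>\mu_j/8$, and the Chernoff bound gives
$$\Pr[K_j<2D_v]\le e^{-\mathsf EK_j/8}\le e^{-\lambda v\mu_j/8}\le e^{-\lambda\mu_j^2/64}.$$

By Lemma 2.2, the cost is at most
$$n+2\sum_vN_v\log\big(e(1+n/D_v)\big)+2\sum_v\frac1v\log\frac1{\eta_v}.$$
The last sum is $O(v_0^{-1}\log(2+v_0d))=O(C\ell(C))$, since $v_0^{-1}\le C$.

If there is only one scale, the first sum is $O(\lambda v_0)=O(C+t)$. Otherwise the last scale $\bar v$ satisfies $n\le\lambda\bar v^2<4n$. For $v=2^{-b}\bar v$ we then have $N_v\le4M2^{-b}$ and $n/D_v\le4^b$. So the first sum is $O(M\sum_b(b+1)2^{-b})=O(M)$. ∎

**Lemma 2.5.** *Variants A and B cost $O(n+M\sqrt h)$. Variant C costs $O(n+M+\frac Mn\ell(M))$. In each variant,*
$$\Pr[\lambda(Z_j-\mu_j)^2\ge u]\le4e^{-c_1u}\qquad(0\le u\le T),$$
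*where $c_1>0$ is an absolute constant that does not depend on $T$.*

*Proof.* The cost of A follows from Lemma 2.2. In B, the exact part has expected weight at most $M/\sqrt h$, and $\ell(M/\sqrt h)\le\ell(M)+\log h\le2h$. So Lemmas 2.1 and 2.2 give the cost.

In C, the first round costs $O(n+N+\frac Nn\log\frac1\eta)$. Each $j\in L$ has $K_j\ge n$ or $G\ge n$, so $\mathsf E|L|\le N/n+d\eta\le2N/n$. The second round therefore costs at most $n\mathsf E|L|+N\le3N$.

For the tail bound, put $y=\sqrt{nhu}$. The event in question is $|\hat K_j-N\mu_j|\ge y$. By (1), it suffices to bound $\Pr[|\hat K_j-K_j|\ge y/2]$. In every variant, $|\hat K_j-K_j|\le|G-\mathsf EG|$.

We may assume $y\le4nh$. In A this holds because $u\le T\le nh$. In B and C we always have $|\hat K_j-K_j|\le2nh$; for C, note that $j\notin L$ implies $G<2n$. For $y\le4nh$, inequality (3) gives the bound $2\exp(-c_0y^2/(8nh))=2e^{-c_0u/8}$. ∎

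**Error analysis.** Let $\varphi(x)=\min\{\lambda x^2,T\}$ and $c=\min\{c_1/2,1/64\}$. Integrating the tail in Lemma 2.5 gives $\mathsf Ee^{c\varphi(Z_j-\mu_j)}\le5$. The flags are independent of $Z_j$ and $W_j$, so
$$\mathsf Ee^{c\varphi(\hat\mu_j-\mu_j)}\le10t(\mu_j+1/d)+\Pr[j\text{ unflagged}]\cdot\mathsf Ee^{c\lambda(W_j-\mu_j)^2}.$$

If $\mu_j\le4v_0$, the last term is at most $e^{O(t\mu_j)}$ by Lemma 2.3. Otherwise $|W_j-\mu_j|\le\mu_j$, and the last term is at most $1$ by Lemma 2.4. In both cases the right side is at most $e^{At(\mu_j+1/d)}$, for an absolute constant $A$ that does not depend on $T$.

Each $\hat\mu_j$ depends only on the rounding and noise in column $j$. These estimates are therefore independent, and
$$\mathsf E\exp\Big(c\sum_j\varphi(\hat\mu_j-\mu_j)\Big)\le e^{2At}.$$
Fix $T=(2A+1)t/c$. By Markov's inequality, $\sum_j\varphi(\hat\mu_j-\mu_j)<T$ with probability at least $1-e^{-t}$. On this event no term is truncated, so $\|\hat\mu-\mu\|_2^2<T/\lambda=O(1/C)$.

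### 2.2 Protocols That Never Fail

Put $V_{ij}=\lfloor Nx_{ij}\rfloor$. If the clients send these values exactly, then $0\le\mu_j-K_j/N\le\min\{\mu_j,n/N\}$. Hence
$$\sum_j(\mu_j-K_j/N)^2\le\min\{n/N,\ dn^2/N^2\}.\tag4$$
Taking $N=nC$ gives a deterministic simultaneous protocol of cost $O(nC\ell(nC))$.

With interaction, we can instead apply variant C to these vectors, still with $N=nC$. Output $K_j/N$ on $L$ and $0$ elsewhere. Since $K_j<2n$ outside $L$, each coordinate has error at most $\min\{\mu_j,3/C\}$. So the squared error is always at most $3/C$, and the cost is $O(nC+C\ell(C))$.

With more rounds the coins can be removed. The proof is in the supplementary material.

**Lemma 2.6.** *For $C\ge n$, a deterministic broadcast protocol achieves squared error $3/C$ with $O(nC+C\ell(C))$ bits in the worst case.*

**Theorem 2.7.** *The upper bounds of Theorem 1.1 hold.*

*Proof.* (a) Here $\min\{M,nC\}\le nd$, since $n\sqrt{Cd}\le nd$ implies $nC\le nd$. Thus $\min\{M,nC\}^2\le nC\cdot nd$, which gives $M_*=\min\{M,nC\}$.

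For $B_{\rm int}$, use the two-round protocol of this subsection if $M>nC$. If $M\le nC$, use Section 2.1 with variant C. Then $t\le M$ and $\frac Mn\ell(M)\le C\ell(nC)\le C\ell(C)$, so the cost is $O(C\ell(C)+M)$.

For $B_{\rm sim}$, use (4) with $N=nC$ if $M\sqrt\Gamma>nC\ell(nC)$. Otherwise use the cheaper of variants A and B, for a total cost of $O(C\ell(C)+M\sqrt\Gamma+t)$. It remains to absorb $t$.

- If $\Gamma=1+t/n$, then $t\le M\sqrt\Gamma$.
- If $\Gamma=\ell(M)$, then $M\le nC\ell(nC)$ gives $\Gamma\ge\ell(nC)-\log\ell(nC)\ge\ell(nC)/3$. So $t=M^2/(nC)\le M\ell(nC)/\sqrt\Gamma\le3M\sqrt\Gamma$.

(b) Here $C>d$, so $M_*=\min\{M,n\sqrt{Cd}\}$. Use resolution $N=M_*$ and the second code of Lemma 2.1. If $N=n\sqrt{Cd}$, apply (4). If $N=M$, then $M>nd$ implies $t>d$. Round randomly and output $K_j/N$. By (1), $\mathsf E\exp((K_j-N\mu_j)^2/n)\le3$. By independence and Markov's inequality, the squared error is $O(n(d+t)/M^2)=O(1/C)$ with probability at least $1-e^{-t}$. ∎

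## 3 Lower Bound

Assume the hypotheses of Theorem 1.1, and put $\kappa=C/n\in[4,d/2]$. Let $\mathcal F$ be the family of inputs with $\|X_i\|_1=\|X_i\|_2^2=\kappa$ for every $i$. Its members have $F_1=F_2=C$ and sparseness $C/(nd)$.

**Theorem 3.1.** *Every broadcast protocol that is $(C,\delta)$-accurate on $\mathcal F$ has cost*
$$B=\Omega\Big(C\ell(C)+nd\log\Big(1+\frac{M_*}{nd}\Big)\Big).$$
*If the protocol is simultaneous and $M_*\le nd$, then also $B=\Omega(\min\{M\sqrt\Gamma,\ nC\ell(nC)\})$.*

Theorems 2.7 and 3.1 give Theorem 1.1. Together with (4) and Lemma 2.6, they also give Corollary 1.3. We now prove Theorem 3.1.

Write $S=\sum_iX_i$ and $\hat S=n\hat X$. The protocol *fails* when $\|\hat S-S\|_2>\varepsilon:=\sqrt C/10$.

**Padding.** Let $d_0=\lfloor d/2\rfloor\ge d/3$. Call $x\in[-1,1]^{d_0}$ *admissible* if $\|x\|_1\le\kappa/2$. Since $\|x\|_2^2\le\|x\|_1$, such a vector satisfies
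$$1\le\frac\kappa4\le\frac{(\kappa-\|x\|_1)^2}{\kappa-\|x\|_2^2}\le\kappa\le d-d_0 .$$
On $\mathbb R^{d-d_0}$, the ratio $\|p\|_1^2/\|p\|_2^2$ takes every value in $[1,d-d_0]$. So each client can extend $x$, without communication, to a vector whose $\ell_1$ norm and squared $\ell_2$ norm both equal $\kappa$. We may therefore use any admissible inputs, and measure the error on the first $d_0$ coordinates only.

**Transcripts.** Let $\Pi$ consist of the public coins and the transcript. When the clients' inputs are independent, we use three standard facts (see [2, 7]).

- The mutual information between $\Pi$ and the input is at most $B$.
- The informations that $\Pi$ carries about independent parts of the input sum to at most $B$.
- Given $\Pi$, the clients' inputs are still independent.

### 3.1 Constant Failure Probability

**Input distribution.** We begin with the block distribution of [7]. Take $m$ disjoint blocks of $w\ge2$ coordinates. In block $j$, client $i$ has one nonzero entry, of value $u$, at a uniformly random position $a_{ij}\in[w]$. All positions are independent. The input is admissible if $mw\le d_0$, $0<u\le1$ and $mu\le\kappa/2$.

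Let $a'$ be a fresh sample from the conditional law of $a$ given $\Pi$. Let $X'_i$ and $S'$ be the corresponding vectors and their sum. The pairs $(a,\Pi)$ and $(a',\Pi)$ have the same law.

**Lemma 3.2.** *Suppose $I(a_{ij};\Pi)$ averages at most $\frac1{20}\log w$ over some set of pairs $(i,j)$. Then $\Pr[a'_{ij}\ne a_{ij}]$ averages at least $1/3$ over that set.*

*Proof.* Let $p$ be the latter average, and let $h_2$ be the binary entropy function. Fano's inequality and concavity give $0.95\log w\le h_2(p)+p\log(w-1)$. If $p<1/3$, the right side is below $0.92+\frac13\log(w-1)$. This is less than $0.95\log w$ for every integer $w\ge2$. ∎

We will also use the fact that a $[0,1]$-valued variable with mean at least $1/3$ is at least $1/6$ with probability at least $1/5$.

**Lemma 3.3.** $B=\Omega(C\ell(C))$.

*Proof.* Take $u=1$, $m=\lfloor\kappa/2\rfloor\ge\kappa/3$ and $w=\lfloor d_0/m\rfloor\ge2$. Then $nm\log w=\Omega(C\ell(C))$.

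Suppose $B\le\frac1{20}nm\log w$, and put $\Delta_i=X_i-X_i'$. By Lemma 3.2, with probability at least $1/5$ at least $nm/6$ positions differ. On this event $\sum_i\|\Delta_i\|_2^2\ge nm/3\ge C/9$.

Given $\Pi$, the $\Delta_i$ are independent and symmetric. Multiplying them by independent random signs $\sigma_i$ therefore preserves their joint law. For fixed $\Delta_i$, the variable $Q=\|\sum_i\sigma_i\Delta_i\|_2^2$ satisfies $\mathsf EQ=\sum_i\|\Delta_i\|_2^2$ and $\mathsf EQ^2\le3(\mathsf EQ)^2$. By the Paley–Zygmund inequality, $Q\ge\mathsf EQ/2$ with probability at least $1/12$.

Thus $\|S-S'\|_2^2\ge C/18>(2\varepsilon)^2$ with probability at least $1/60$. In that case the output is wrong for $a$ or for $a'$. So $2\delta\ge1/60$, which contradicts $\delta\le e^{-5}$. ∎

### 3.2 Interactive Protocols

The next lemma is the main step. If the clients' bits retain most of their entropy, their sum has a lower tail bound of Gaussian type. The bits of a single client may be arbitrarily dependent.

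The proof uses Marton's transportation inequality [11]: if $\xi\in\{\pm1\}^b$ has relative entropy $D$, in nats, with respect to the uniform law, then $\xi$ can be coupled with a uniform vector at expected Hamming distance at most $\sqrt{bD/2}$.

**Lemma 3.4.** *Let $\tau\ge1$ and $b=\lceil\tau/n\rceil$. Let $(\xi_i,\rho_i)\in\{\pm1\}^b\times[-\frac17,\frac17]^b$, for $1\le i\le n$, be independent pairs with $\sum_i(b-H(\xi_i))\le nb/50$. Then for every $z\in\mathbb R^b$,*
$$\Pr\Big[\Big\|\sum_i(\xi_i+\rho_i)-z\Big\|_2\ge\frac{\sqrt{n\tau}}4\Big]\ge e^{-66\tau}.$$

*Proof.* Put $\zeta_i=\xi_i+\rho_i$ and $\gamma=\sqrt{\tau/(nb)}\le1$. Since $n\ge2$, we have $\tau\ge b$, that is, $\gamma^2n\ge1$.

Couple each $\xi_i$ with a uniform $U_i\in\{\pm1\}^b$ by Marton's inequality, keeping different clients independent. Call the resulting law $P$. By Cauchy–Schwarz, the expected Hamming distances sum to at most $nb/10$. Hence
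$$\sum_i\mathsf E\langle\zeta_i,U_i\rangle\ge nb\Big(1-\frac15-\frac17\Big)\ge\frac{nb}2 .$$

For $y\in\{\pm1\}^b$, let $P_y$ have density $\prod_{i,j}(1+\gamma y_jU_{ij})$ with respect to $P$. The clients are independent under $P_y$. Each of the $nb$ biased bits contributes at most $\gamma^2$ nats of relative entropy, so $D(P_y\|P)\le\tau$.

For fixed $i$ and $j$, the average of $y_j\prod_k(1+\gamma y_kU_{ik})$ over all $y$ equals $\gamma U_{ij}$. Writing $\Psi_y=\langle\sum_i\zeta_i-z,\ y\rangle$, we obtain
$$2^{-b}\sum_y\mathsf E_{P_y}\Psi_y=\gamma\sum_i\mathsf E\langle\zeta_i,U_i\rangle\ge\frac{\gamma nb}2 .$$

Fix $y$ with $\mathsf E_{P_y}\Psi_y\ge\gamma nb/2$. By independence, the variance of $\Psi_y$ under $P_y$ is at most $n(8b/7)^2\le2nb^2$. Also $(\gamma nb/4)^2\ge nb^2/16$. By Cantelli's inequality, the event $E=\{\Psi_y\ge\gamma nb/4\}$ has $P_y(E)\ge1/33$.

The data processing inequality now gives
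$$P_y(E)\ln\frac1{P(E)}\le D(P_y\|P)+\ln2\le2\tau .$$
So $P(E)\ge e^{-66\tau}$. On $E$, the norm in the statement is at least $\gamma n\sqrt b/4=\sqrt{n\tau}/4$. ∎

**Lemma 3.5.** *Let $k$ and $r$ be positive integers with $\kappa/2\le k\le d_0$. Let $1\le\tau\le\min\{nk,t/100\}$. If $8^rnk\le\sqrt{nC\tau}$, then $B\ge nkr/200$.*

*Proof.* Take independent uniform signs $\xi_{ijp}$, and set
$$X_{ij}=\frac\kappa{4k}\sum_{p=0}^{r-1}8^{-p}\xi_{ijp}\quad(j\le k),\qquad X_{ij}=0\quad(k<j\le d_0).$$
These inputs are admissible. Let $b=\lceil\tau/n\rceil\le k$. Among the first $k$ coordinates, choose $\lfloor k/b\rfloor\ge k/(2b)$ disjoint groups of size $b$. For a group $J$, let $\xi_{J,p}$ denote the $p$-th digits of all clients in $J$.

Suppose $B<nkr/200$. The groups are independent, so by the chain rule some group $J$ and digit $p$ satisfy
$$I(\xi_{J,p};\Pi\mid\xi_{J,<p})\le nb/100 .$$

Condition on $(\Pi,\xi_{J,<p})$. The clients remain independent. The information above therefore equals the expected sum, over clients, of the entropy deficits of their $p$-th digits in $J$. With probability at least $1/2$, this sum is at most $nb/50$.

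When this happens, apply Lemma 3.4 in units of $\frac\kappa{4k}8^{-p}$. The later digits form $\rho_i$. The earlier digits and the output are fixed by the conditioning, and they determine $z$. With conditional probability at least $e^{-66\tau}$, the error is at least
$$\frac\kappa{4k}\,8^{1-r}\cdot\frac{\sqrt{n\tau}}4=\frac{\sqrt C}2\cdot\frac{\sqrt{nC\tau}}{8^rnk}>\varepsilon .$$
Hence $\delta\ge\frac12e^{-66\tau}>e^{-t}$, a contradiction. ∎

*Proof of the first part of Theorem 3.1.* If $M_*<128C$, Lemma 3.3 suffices. Otherwise choose
$$\tau=\frac{\min\{t,nC,nd\}}{256},\qquad k=\min\Big\{d_0,\Big\lfloor\frac{M_*}{128n}\Big\rfloor\Big\},\qquad r=\Big\lfloor\log_8\frac{M_*}{16nk}\Big\rfloor .$$
Then $\sqrt{nC\tau}=M_*/16\ge8C$, so $\tau\ge1$. Also $k\ge\lfloor\kappa\rfloor\ge\kappa/2$ and $r\ge1$. Since $\min\{t,nC,nd\}\le M_*$, we have
$$\tau\le\min\{M_*,nd\}/256\le nk.$$

So Lemma 3.5 applies. Here $nk=\Omega(\min\{M_*,nd\})$ and $r=\Omega(\log(2+\frac{M_*}{nd}))$. Therefore $B=\Omega(nd\log(1+\frac{M_*}{nd}))$. Lemma 3.3 supplies the other term. ∎

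### 3.3 Simultaneous Protocols

In a simultaneous protocol, a client cannot tell whether the other clients share its positions. The next lemma turns this into a stronger bound.

**Lemma 3.6.** *Let $m,b,w$ be positive integers with*
$$w\ge2,\qquad m\ge\kappa/2,\qquad mw\le d_0,\qquad 6m^2/C\le b\le m,\qquad nb\ln w\le t/2 .$$
*If the protocol is simultaneous, then $B\ge\frac1{20}nm\log w$.*

*Proof.* Suppose not. Use the block distribution with $u=\kappa/(2m)$. Let $J$ consist of the $b$ blocks with the smallest values of $\sum_iI(a_{ij};\Pi)$. By Lemma 3.2, $\Pr[a'_{ij}\ne a_{ij}]$ averages at least $1/3$ over $[n]\times J$.

Because the protocol is simultaneous, the rule for sampling $a'_i$ uses only the public coins and the message of client $i$.

Now consider a *planted* experiment. Draw $y\in[w]^J$ uniformly, and set $a_{ij}=y_j$ for all $i$ and all $j\in J$. Draw the other positions as before. Run the protocol, and sample each $a'_i$ by the same rule as before.

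Each $a_i$ is still uniform, so the law of each pair $(a_i,a'_i)$ is unchanged. Hence, with probability at least $1/5$, at least $nb/6$ pairs in $[n]\times J$ have $a'_{ij}\ne y_j$. On this event, the entries of $S-S'$ at the $b$ planted coordinates sum to at least $unb/6$. Therefore
$$\|S-S'\|_2\ge\frac{un\sqrt b}6=\frac{C\sqrt b}{12m}\ge\frac{\sqrt{6C}}{12}>2\varepsilon ,$$
and the output is wrong for $a$ or for $a'$.

It is wrong for $a$ with probability at most $\delta$. In the original experiment, it is also wrong for $a'$ with probability at most $\delta$. The two experiments differ only in the law of $a$, and the planted law has density at most $w^{nb}$ with respect to the uniform law. So
$$\frac15\le\delta+w^{nb}\delta\le e^{-t}+e^{-t/2},$$
which is false for $t\ge5$. ∎

*Proof of the second part of Theorem 3.1.* Recall that $M_*=\min\{M,nC\}$ here. Put
$$\Gamma_*=\min\{1+t/n,\ \ell(M_*)\}\ge\Gamma,\qquad\Lambda=\min\{M\sqrt{\Gamma_*},\ nC\Gamma_*\}.$$
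If $\Gamma_*=\ell(M_*)$, then $nC\Gamma_*\ge nC\ell(nC)$. Otherwise $nC\Gamma_*=C(n+t)\ge M\sqrt\Gamma$. So it suffices to prove $B=\Omega(\Lambda)$. For $\Gamma_*<8$, this follows from the first part.

For $\Gamma_*\ge8$, choose
$$h=\lfloor\Gamma_*/4\rfloor,\qquad w=2^h,\qquad b=\Big\lfloor\min\Big\{\frac t{2nh},\frac C6\Big\}\Big\rfloor,\qquad m=\big\lfloor\sqrt{bC/6}\big\rfloor .$$
We have $t\ge2nh$ and $C\ge8$, so $1\le b\le m$. By construction, $6m^2/C\le b$ and $nb\ln w\le t/2$. Moreover $nm\le M_*$ and $nmh=\Theta(\Lambda)$.

Since $\ell(M_*)\ge8$, we have $w\le(2+nd/M_*)^{1/4}\le nd/(3M_*)$. This gives $mw\le d_0$.

If $m\ge\kappa/2$, Lemma 3.6 gives $B\ge nmh/20$. Otherwise $nm\le C$, so $nmh\le nm\,\ell(nm)\le C\ell(C)$, and Lemma 3.3 applies. ∎

**Remark.** Lemma 3.4 also bounds the confidence of the protocol of [7]. Run that protocol with parameter $N$, so that its rounding step is $C/N$, where $C\le N\le\min\{nC,nd\}/3$. Give every client the value $C/(2N)$ in the first $\lfloor N/n\rfloor$ coordinates, and pad. The rounding errors on these coordinates are independent signs times $C/(2N)$. Taking $\tau=N^2/(nC)$, the error is at least $\sqrt C/8>\varepsilon$ with probability at least $\exp(-66N^2/(nC))$. For $N=O(C)$ this is $e^{-O(ds)}$.

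# Supplementary

## A Missing Proofs

### A.1 Proof of Lemma 2.3

If $t\ge C$, then $W_j=0$ and $\lambda\mu_j^2\le4\lambda v_0\mu_j=4t\mu_j$.

Suppose $t<C$. Put
$$m=C\mu_j,\qquad R=4C/t\ge m,\qquad\theta=4c/R,\qquad\zeta=\min\{K_j,R\}-m.$$
Then $c\lambda(W_j-\mu_j)^2=\theta\zeta^2$ and $\theta m=ct\mu_j$. So we must show $\mathsf Ee^{\theta\zeta^2}\le e^{O(\theta m)}$.

*Case $m\ge1$.* We have $|\zeta|\le\min\{|K_j-m|,R\}$. Bernstein's inequality gives $\Pr[|K_j-m|>y]\le2e^{-y^2/(2m+y)}$. For $y\le R$ we have $\theta\le1/(6R)\le1/(4m+2y)$. Hence
$$\mathsf Ee^{\theta\zeta^2}-1\le\int_0^R4\theta y\,e^{-y^2/(4m+2y)}\,dy=O(\theta(m+1))=O(\theta m).$$

*Case $m<1$.* Now $\zeta^2\le m+\min\{K_j,R\}^2$. A sum of independent Bernoulli variables with mean $m$ satisfies $\Pr[K_j\ge k]\le m^k/k!\le m/k!$ for $k\ge1$. The number $x=\theta\min\{k,R\}^2$ is at most $\theta k^2$, and also at most $k$. Using $e^x-1\le xe^x$, we get
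$$\mathsf Ee^{\theta\zeta^2}\le e^{\theta m}\Big(1+\theta m\sum_{k\ge1}\frac{k^2e^k}{k!}\Big)\le e^{O(\theta m)}.\qquad∎$$

### A.2 Proof of Lemma 2.6

We use the method of conditional expectations [4, 10]. Let
$$N=nC,\qquad V_{ij}=\lfloor Nx_{ij}\rfloor,\qquad\eta=\min\{1,C/d\},\qquad q=q(n,\eta).$$
Let $\psi$ equal $0$ on $[0,n]$, equal $1$ on $[2n,\infty)$, and be linear in between. For a nonnegative integer vector $y$, define
$$\Phi_i(y)=\sum_j\mathsf E\,\psi(y_j+G^{(n-i)}),$$
where $G^{(k)}$ is a sum of $k$ independent $\mathrm{Geo}(q)$ variables. By (2), $\Phi_0(0)\le d\eta\le C$.

The clients announce vectors $Y_i\ge V_i$ in turn. Let $y$ be the sum announced before client $i$. For a vector $V$ of weight $w$, call $Y$ *good for $V$* if $Y\ge V$ and
$$\Phi_i(y+Y)\le(1+1/n)\big(\Phi_{i-1}(y)+w/n\big).$$

Draw $Y$ with independent $\mathrm{Geo}(q)$ entries. Then $Y\ge V$ with probability $q^w$. Given this event, $\Phi_i(y+Y)$ has mean $\Phi_{i-1}(y+V)$. This mean is at most $\Phi_{i-1}(y)+w/n$, because $\psi$ is $\frac1n$-Lipschitz. By Markov's inequality, $Y$ is good for $V$ with probability at least $q^w/(n+1)$.

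There are at most $d^w$ vectors of weight $w$. By a union bound, some list of $\lceil(n+1)q^{-w}(1+w\ln d)\rceil$ vectors contains a good vector for each of them. Fix such a list for every $(i,y,w)$.

Client $i$ sends $\|V_i\|_1$ in unary, followed by the index of a good $Y_i$. The total length is
$$O\big(N\log(1/q)+n\log n+n\log d\big)=O(nC+C\ell(C)),$$
where we used $n\log d\le n\ell(n)\le C\ell(C)$.

Let $L=\{j:\sum_iY_{ij}\ge2n\}$. Then
$$|L|\le\Phi_n\Big(\sum_iY_i\Big)\le e(C+N/n)=2eC,$$
and $K_j<2n$ for every $j\notin L$. The clients now send $V_{ij}$ in unary for $j\in L$, using $O(nC)$ bits. The server outputs $K_j/N$ on $L$ and $0$ elsewhere. As in Section 2.2, the squared error is at most $3/C$. ∎

### A.3 Proof of Corollary 1.2

Write $\ell=\ell(C)=\Theta(\log\frac1s)$, and note that $C\ell=O(nd)$. By Theorem 1.1, $B_{\rm int}=O(C\ell)$ if and only if $M_*=O(C\ell)$.

Since $\ell=o(n)$, both $nC/(C\ell)$ and $n\sqrt{Cd}/(C\ell)=\sqrt{n/s}/\ell$ tend to infinity. So the condition is $M=O(C\ell)$, which is equivalent to $t=O(ds\,\ell^2)$.

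For simultaneous protocols, write $t=\omega\,ds\,\ell$, so that $M=C\sqrt{\omega\ell}$.

Suppose $\omega=O(1)$. The function $x\sqrt{\ell(x)}$ is increasing, so $M\sqrt{\ell(M)}=O(C\ell)$. Either case of Theorem 1.1 then gives $B_{\rm sim}=O(C\ell)$.

Conversely, suppose $B_{\rm sim}=O(C\ell)$ and $\omega\to\infty$ along a subsequence. The interactive bound gives $M=O(C\ell)$, so $\omega=O(\ell)$ and $\ell\to\infty$. Thus $M=o(nd)$, and case (a) applies. We have $\ell(M)=\Omega(\ell)$. Since $ds\ge n$, we also have $t/n\ge\omega\ell$. So $\Gamma=\Omega(\ell)$, and
$$B_{\rm sim}=\Omega\big(\min\{C\ell\sqrt\omega,\ nC\}\big).$$
This is not $O(C\ell)$, a contradiction. ∎
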